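\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{The Price of a Precision Matrix in Nodewise Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DROP method fits the $p$ nodewise regressions of a Gaussian graphical model
under the constraint that they all come from one positive definite precision
matrix. We ask what this constraint costs. In total squared prediction error it
costs nothing. Any $p$ nodewise linear regressions can be converted, without
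data, into the regressions of a precision matrix whose total squared error is no
larger at any point, up to an arbitrarily small tolerance. For Gaussian
conditionals with an invertible coefficient matrix, the conversion multiplies the
pseudo-likelihood by an explicit constant, which exceeds one unless the
conditionals were already compatible. In sparsity the cost can be exponential.
For large $m$ we construct Gaussian models in dimension $4^{m^2}$, with unit
variances and smallest eigenvalue bounded below, together with benchmark
regressions having $2m^2$ regressors and $\ell_1$-norm $O(m)$ per node. The least
average $\ell_1$-norm with which the regressions of a precision matrix come
within $10\%$ of the benchmark risk is $e^{\Theta(m)}$. On these models, with high
probability, minimizers of the untruncated DROP objective miss this accuracy for
every tuning parameter unless the sample size is exponential in $m$. The nodewise
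Lasso followed by our conversion attains it from $O(m^6)$ observations.
\end{abstract}

\noindent\textbf{Keywords:} Gaussian graphical model, Nodewise regression,
Pseudo-likelihood, Coherence, Matrix geometric mean, Polynomial method

\section{Introduction}

Nodewise regression predicts each of $p$ variables from the others
\citep{mb06}. It needs few observations when good predictors have small
$\ell_1$-norm. Its output, however, is a list of $p$ regressions that need not be
the conditional means of any joint distribution. Call the list \emph{coherent} if
it comes from a positive definite precision matrix $K$. \citet{shen26} build
coherence into their estimator DROP: they write every regression as a function of
$K$ and minimize a sum of $\ell_1$-regularized errors over $K\succ0$. Their error
bounds compare the estimate with the true precision matrix. They do not compare it
with the regressions that the constraint excludes.

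A small example suggests that little is lost. Predict $X_1$ by $-2X_2$ and $X_2$
by $-2X_1$. The coefficients are symmetric, so the usual symmetrization rules leave
them unchanged, but no $K\succ0$ produces them. Replace both coefficients by
$-1/2$. The new pair is coherent, and at every point $x$,
\[
 (x_1+\tfrac12x_2)^2+(x_2+\tfrac12x_1)^2
 =\tfrac14\big\{(x_1+2x_2)^2+(x_2+2x_1)^2\big\}.
\]
The total error has been divided by four, whatever the distribution of the data.

This leads to three questions. (i) Can arbitrary regressions be made coherent
without losing accuracy? (ii) If the regressions are sparse, can the coherent ones
be sparse too? (iii) Does the answer affect the sample size needed by an estimator
that, like DROP, imposes coherence and an $\ell_1$ penalty together? Our
contributions are as follows.

\begin{itemize}
\item \textbf{Pointwise Dominance:} The example is general. Up to an arbitrarily
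small tolerance, every list of regressions is dominated at every $x$ by a coherent
one, and we find the best uniform factor of improvement. For Gaussian conditionals
with an invertible coefficient matrix there is an exact pseudo-likelihood identity
(Theorem~\ref{thm:dom}). Bounds on the average nodewise prediction risk therefore
pass to a positive definite estimator, with no sparsity or eigenvalue assumption
(Theorem~\ref{thm:oracle}).

\item \textbf{An Exponential Cost in Sparsity:} On a family of Gaussian models,
matching regressions of $\ell_1$-norm $L$ to within $10\%$ in risk forces a precision
matrix to have average degree, and average regression norm, at least
$e^{\Omega(L)}$ (Theorem~\ref{thm:lower}). For symmetric benchmarks and fixed
additive accuracy, this order of the exponent in the norm is optimal
(Proposition~\ref{prop:upper}).

\item \textbf{A Separation of Sample Sizes:} On the same family, imposing
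coherence after the penalized fit needs polynomially many observations in $L$.
Imposing it during the fit, through the objectives in \eqref{eq:J}, needs
exponentially many, however they are tuned (Theorem~\ref{thm:sep}).
\end{itemize}

Section~\ref{sec:back} fixes notation and reviews earlier work.
Section~\ref{sec:method} introduces the conversion, Section~\ref{sec:stat} gives
the statistical results, and Section~\ref{sec:alg} describes the algorithm.
Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Background and Related Work}\label{sec:back}

\subsection{Nodewise Regression and the DROP Objective}

A \emph{system} is a matrix $B\in\R^{p\times p}$ with unit diagonal, $p\ge2$. Its
$i$-th row $b_i$ encodes the regression coefficients $\beta_i=(-B_{ij})_{j\ne i}$,
so that $(Bx)_i$ is the $i$-th residual at $x$. For $K\succ0$, let $D_K$ be the
diagonal part of $K$ and put $B(K)=D_K^{-1}K$. The systems $B(K)$ are the
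coherent ones, and $\|B(K)x\|_2^2/p$ is the multi-task loss of \citet{shen26}.
If $X$ has second moment matrix $\Sigma$, define the risk and the average norm by
\[
 R(B)=\frac1p\E\|BX\|_2^2=\frac1p\tr(B\Sigma B^\top),\qquad
 \Lambda(B)=\frac1p\sum_{i=1}^p\|b_i\|_1 .
\]
We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and
$C$ for absolute constants.

Given a data matrix $\mathbf X\in\R^{n\times p}$, let
$S=\mathbf X^\top\mathbf X/n$ and $\MSE_i=b_i^\top Sb_i$. For $\rho>0$ and
$B=B(K)$, consider the three objectives
\begin{equation}\label{eq:J}
 \sum_i\big(\sqrt{\MSE_i}+\rho\|b_i\|_1\big)^2,\qquad
 \sum_i\big(\sqrt{\MSE_i}+\rho\|\beta_i\|_1\big)^2,\qquad
 \sum_i\big(\MSE_i+\rho\|\beta_i\|_1\big).
\end{equation}
The first two are the robust objective of \citet{shen26}, with and without the unit
coefficient in the penalty. They are built from the single-task formula of
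\citet{bkm19}. We call them the \emph{untruncated DROP objectives}, because Shen et
al.\ go on to delete the terms in $\rho^2$; see Remark~\ref{rem:trunc}. The third
is their pooled Lasso.

The first objective gives each task its own worst-case distribution. It is in
general only an upper bound on the worst case over one shared distribution,
although Proposition~1 of \citet{shen26} states an equality. (Take $K=I$, all data
equal to zero, and squared Euclidean cost with budget $\delta$. The two sides are
then $\delta/p$ and $\delta$.) We do not use that proposition.

\subsection{Symmetrization and Joint Estimation}

Column-wise estimators are usually symmetrized by keeping the smaller of two
opposite entries \citep{cll11} or by projecting in a matrix norm
\citep{yuan10,sz13}. These rules preserve bounds on the distance to the true
precision matrix. Positive definiteness follows once that distance is below the
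smallest eigenvalue, which is ensured by assumptions on the sparsity and spectrum
of the truth. Joint pseudo-likelihood methods impose symmetry during the fit
\citep{peng09,kor15}, and the graphical lasso imposes positive definiteness as well
\citep{fht08}. Theorem~\ref{thm:oracle} needs neither consistency nor a sparse
truth.

It is known that the graphical lasso can select the wrong graph where
neighborhood selection succeeds \citep{m08}, and that $\ell_1$-penalized precision
estimators can be inconsistent under latent-variable-like structure
\citep{hlch16}. Those results concern particular estimators.
Theorem~\ref{thm:lower} concerns prediction, and it applies to every precision
matrix of moderate size, however it is found.

\subsection{Coherence and Dominance}

Separately fitted conditionals form a dependency network \citep{heck00}, and the
product of their densities is the pseudo-likelihood \citep{besag75}.
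\citet{lowd12} converts discrete dependency networks into Markov networks, exactly
in the compatible case and approximately otherwise. The principle behind
Theorem~\ref{thm:dom} is de Finetti's: incoherent forecasts are dominated under a
proper scoring rule. See \citet{predd09} for finitely many events and \citet{ssk09}
for conditional forecasts. To our knowledge, the explicit Gaussian form, its optimal
constant and its cost in sparsity are new.

Our tools have earlier sources. The closest relative of equation \eqref{eq:fix}
below is the factorization $M=X\diag(v)X$, with $X$ a correlation matrix, which
\citet{den22} compute by a fixed-point iteration for use in differential privacy.
We use the matrix geometric mean \citep{bhatia07}, the metric of \citet{thom63},
and a price-raising argument in the style of the auction algorithm
\citep{bert88}. The lower bound uses symmetrization \citep{mp69}, the comparison
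of discrete and continuous polynomial norms \citep{ez64}, and the idea of lifting a
degree bound to a weight bound by a gadget and a dual polynomial
\citep{kp97,sher11}. The Schur form argument in Lemma~\ref{lem:schur} is of the
kind used by \citet{kahan75}.

\section{The Polar Symmetrization Methodology}\label{sec:method}

\subsection{Model Overview}

For $M\succ0$ and $t\in(0,\infty)^p$, put $T=\diag(t)$ and
\begin{equation}\label{eq:Kt}
 K(t)=T^{-1}(TMT)^{1/2}T^{-1}.
\end{equation}
If $M=B^\top B$, then $(TMT)^{1/2}$ is the positive factor in the polar
decomposition of $BT$. Consequently $TK(t)$ differs from $B$ by an orthogonal
transformation of the residual vector, which does not change the total error. The
rows of $TK(t)$ must then be divided by their diagonal entries $t_iK_{ii}(t)$. The
task is to choose $t$ so that this division does no harm. The relevant constant is
\[
 c(B)=\min\{\|BT\|_*:\ T\succeq0\text{ diagonal},\ \tr T=1\}.
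\]
Since $\|BT\|_*\ge\tr(BT)=1$, we have $c(B)\ge1$.

\subsection{Pointwise Dominance}

\begin{theorem}\label{thm:dom}
Let $B$ be a system.
\begin{enumerate}
\item[(i)] \emph{(Squared Error).} Let $\eta\in(0,1)$, and let $\varepsilon\ge0$
be such that $B^\top B+\varepsilon I\succ0$. There is $K\succ0$ with
\begin{equation}\label{eq:dom}
 \|B(K)x\|_2^2\le\frac{\|Bx\|_2^2+\varepsilon\|x\|_2^2}{(1-\eta)^2c(B)^2}
 \qquad\text{for all }x\in\R^p .
\end{equation}
If $c'>c(B)$, no system $B'$ satisfies $\|B'x\|_2\le\|Bx\|_2/c'$ for all $x$.

\item[(ii)] \emph{(Strict Improvement).} Suppose that $B$ is invertible and not
coherent, and that the directed graph $\{i\to j:B_{ij}\ne0\}$ is strongly connected.
Then $c(B)>1$, and some $K\succ0$ has $\|B(K)x\|_2<\|Bx\|_2$ for all $x\ne0$.

\item[(iii)] \emph{(Pseudo-likelihood Identity).} Suppose that $B$ is invertible.
Let $q_i(x_i\mid x_{-i})$ be the $\mathcal N(\beta_i^\top x_{-i},\sigma_i^2)$
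density, where $\sigma_i>0$. Exactly one $K\succ0$ satisfies
\begin{equation}\label{eq:fix}
 KD_K^{-1}K=B^\top\diag(\sigma_1^{-2},\dots,\sigma_p^{-2})B .
\end{equation}
The conditional densities $f_K$ of $\mathcal N(0,K^{-1})$ satisfy
\[
 \prod_{i}f_K(x_i\mid x_{-i})=e^{\Delta}\prod_{i}q_i(x_i\mid x_{-i})
 \quad\text{for all }x,\qquad
 \Delta=\frac12\sum_i\log(\sigma_i^2K_{ii})\ge0 .
\]
Moreover, $\Delta=0$ if and only if the $q_i$ are the conditionals of a centered
nondegenerate Gaussian distribution.
\end{enumerate}
\end{theorem}

\begin{remark}
The number $\Delta$ measures the incompatibility of the $q_i$. It is also exactly
the log pseudo-likelihood that they forfeit on every observation. Statement (i)
applies to robust risks as well. For any family $\mathcal P$ of distributions with
uniformly bounded second moments, such as a $2$-Wasserstein ball around the data,
letting $\eta,\varepsilon\to0$ gives
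\[
 \inf_{K\succ0}\sup_{\mathbb P\in\mathcal P}\E_{\mathbb P}\|B(K)X\|_2^2
 =\inf_{\text{systems }B}\ \sup_{\mathbb P\in\mathcal P}\E_{\mathbb P}\|BX\|_2^2 .
\]
\end{remark}

\subsection{The Proposed Estimator}

Given any estimated system $\tilde B$ and $\varepsilon\in(0,1/2]$, its \emph{polar
symmetrization} $\hat K$ is the output of the squared error variant of
Algorithm~\ref{alg} with $\eta=\varepsilon$ and $a=1$. It satisfies \eqref{eq:dom}
for $B=\tilde B$, with $1$ in place of $c(B)$. This step does not use the data.

\section{Statistical Properties}\label{sec:stat}

\subsection{Prediction Risk}

\begin{theorem}\label{thm:oracle}
Suppose that $\Sigma_{ii}\le1$ for all $i$. Let $\hat K$ be the polar symmetrization
of $\tilde B$.
\begin{enumerate}
\item[(i)] \emph{(Transfer).} For every system $\tilde B$,
$R(B(\hat K))\le(1-\varepsilon)^{-2}\{R(\tilde B)+\varepsilon\}$.
\item[(ii)] \emph{(Oracle Inequality).} Let $\mathbf X$ consist of $n\ge\log p$
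independent $\mathcal N(0,\Sigma)$ observations, and let $L\ge1$. Let row $i$ of
$\tilde B$ minimize $\MSE_i$ subject to $\|b_i\|_1\le L$. With probability at least
$1-1/p$,
\[
 R(B(\hat K))\le\min_{B:\ \max_i\|b_i\|_1\le L}R(B)
 +CL^2\sqrt{\frac{\log p}{n}}+10\varepsilon ,
\]
where the minimum is over all systems, coherent or not.
\end{enumerate}
\end{theorem}

The bound for $\tilde B$ itself is the standard one of \citet{gr04}. What is new is
that a positive definite estimator attains it. The matrix $\Sigma$ may be singular,
and its inverse, if it exists, may be dense.

\subsection{The Cost in Sparsity}

The matrix $\hat K$ is usually dense. The next result shows that this cannot be
avoided. Throughout, $\tau=10^{-4}$. We have not optimized any constant.

\begin{theorem}\label{thm:lower}
For every sufficiently large multiple $m$ of $8$, with $p=4^{m^2}$, there are a
$p\times p$ correlation matrix $\Sigma\succeq I/2602$ and a symmetric system $B_0$
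with the following properties.
\begin{enumerate}
\item[(i)] \emph{(Sparse Benchmark).} Every row of $B_0$ has $2m^2$ nonzero
off-diagonal entries and $\ell_1$-norm at most $6m$. Also $R(B_0)\ge17/2602$.
\item[(ii)] \emph{(Exponential Lower Bound).} If $K\succ0$ and
$R(B(K))\le1.1\,R(B_0)$, then $\Lambda(B(K))\ge e^{\tau m}$, and $K$ has at least
$pe^{\tau m}$ nonzero entries.
\end{enumerate}
\end{theorem}

The benchmark $B_0$ is already symmetric, so the obstacle is positive
definiteness. The proof constructs a $\Sigma$ under which every accurate system of
moderate norm must stay close to $B_0$. But $B_0$ has too many negative eigenvalues
to be close to a coherent system.

\begin{proposition}[Matching Upper Bound]\label{prop:upper}
Suppose that $\Sigma_{ii}\le1$ for all $i$, and let $B$ be a symmetric system whose
rows have $\ell_1$-norm at most $L$. For each $\delta\in(0,1)$ there is $K\succ0$
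such that $R(B(K))^{1/2}\le R(B)^{1/2}+\delta$ and every row of $B(K)$ has
$\ell_1$-norm at most $e^{CL/\delta}$.
\end{proposition}

Taking $B=B_0$ and $\delta=0.003$ shows that the least value of $\Lambda(B(K))$
allowed by $R(B(K))\le1.1\,R(B_0)$ is $e^{\Theta(m)}$.

\subsection{The Cost in Sample Size}

\begin{theorem}\label{thm:sep}
Let $\mathbf X$ consist of $n$ independent observations from the model
$\mathcal N(0,\Sigma)$ of Theorem~\ref{thm:lower}, with $m$ sufficiently large.
\begin{enumerate}
\item[(i)] \emph{(Coherence After the Fit).} If $n\ge Cm^6$, then with probability
at least $1-1/p$ the estimator of Theorem~\ref{thm:oracle}(ii), with $L=6m$ and
$\varepsilon=10^{-6}$, has $R(B(\hat K))\le1.01\,R(B_0)$.
\item[(ii)] \emph{(Coherence During the Fit).} If $n\le e^{\tau m}$, then with
probability at least $1-1/p$ the following holds for all $\rho>0$ and all three
objectives in \eqref{eq:J}. Every $K\succ0$ whose objective value is at most twice
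the infimum over positive definite matrices has $R(B(K))>1.1\,R(B_0)$.
\item[(iii)] \emph{(Graphical Lasso).} For any $n$ and any
$\lambda\ge2e^{-\tau m}\max_iS_{ii}$, the minimizer $K$ of
$\tr(SK)-\log\det K+\lambda\sum_{i,j}|K_{ij}|$ has $R(B(K))>1.1\,R(B_0)$.
\end{enumerate}
\end{theorem}

Statement (ii) covers every data-dependent choice of $\rho$. In terms of the
dimension, the two sample sizes are $O(\log^3p)$ and $\exp\{\Omega(\sqrt{\log p})\}$.

\begin{remark}\label{rem:trunc}
The truncated objective of \citet{shen26} is
$\sum_i(\MSE_i+\lambda\sqrt{\MSE_i}\,\|\beta_i\|_1)$. It defines no estimator in
the regime of Statement (ii). Indeed, it is positive at every $K\succ0$, while on
the event used in Appendix~\ref{app:sep} it tends to zero along the matrices
$I-P+sI$ considered there. Our results concern the programs \eqref{eq:J} on the
raw data. They do not cover the rank transformation, or the coordinate descent
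routine of that paper, which does not enforce $K\succ0$.
\end{remark}

\section{Computational Algorithm}\label{sec:alg}

Algorithm~\ref{alg} chooses $t$ in \eqref{eq:Kt}. Each step takes one matrix
square root.

\begin{algorithm}[htbp]
\caption{Polar symmetrization of a system $B$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $t\gets(1,\dots,1)$ and run one of the two variants.
\STATE \textbf{Squared error variant.} Fix $\eta\in(0,1)$, $a\in[1,c(B)]$ and
$M=B^\top B+\varepsilon I\succ0$. While some $i$ has $t_iK_{ii}(t)<(1-\eta)a$,
choose one such $i$ and set $t_i\gets(1+\eta/2)t_i$.
\STATE \textbf{Pseudo-likelihood variant.} Let $M$ be the right side of
\eqref{eq:fix}. Repeat $t_i\gets K_{ii}(t)^{-1/2}$, simultaneously for all $i$.
\RETURN $K(t)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
The squared error variant stops after at most
$3p\eta^{-1}\log(2\eta^{-1}\sum_j\sqrt{M_{jj}})$ updates. Its output satisfies
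\eqref{eq:dom} with $a$ in place of $c(B)$. The pseudo-likelihood variant has a
unique fixed point $t^*$, the matrix $K(t^*)$ is the unique positive definite
solution of \eqref{eq:fix}, and each step at least halves
$\max_i|\log(t_i/t_i^*)|$.
\end{proposition}

\section{Discussion}\label{sec:disc}

Accuracy, coherence and small $\ell_1$-norm cannot always be had together. Polar
symmetrization keeps the first two. In the models of Theorem~\ref{thm:lower}, its
output has exponentially large norm and still generalizes from polynomially many
observations, because it inherits the risk of the sparse system that it replaces.

The results have limits. The lower bound is a worst-case asymptotic construction,
and its true precision matrix is necessarily dense. It does not conflict with
guarantees that assume a sparse truth. Our positive results concern conditional
prediction, and they say nothing about recovering a graph.

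Two questions remain open. The first is whether Proposition~\ref{prop:upper} holds
for asymmetric systems. The second is whether one positive definite estimator can
satisfy the oracle inequality at every node separately. No pointwise argument can
achieve this: if $|b'^\top x|\le|b^\top x|$ for all $x$ and both vectors have $i$-th
entry one, then $b'=b$.

\appendix
\section{Proofs for the Conversion}

We use the following standard facts \citep{bhatia07}. The matrix square root is
monotone in the positive semidefinite order. For a real square matrix $A$ we have
$\tr A\le\|A\|_*$, with equality if and only if $A$ is symmetric positive
semidefinite.

\begin{lemma}\label{lem:mean}
The matrix $K(t)$ is the unique positive definite solution of $KT^2K=M$. It
satisfies $K(st)=K(t)/s$ for $s>0$, and $K(t')\preceq K(t)$ if $t'\ge t$
coordinatewise. Also $t_iK_{ii}(t)\le\sqrt{M_{ii}}$.
\end{lemma}

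\begin{proof}
The equation is equivalent to $(TKT)^2=TMT$, which gives the first claim. The matrix
$M^{1/2}(M^{-1/2}T^{-2}M^{-1/2})^{1/2}M^{1/2}$ also solves it and so equals $K(t)$.
This expression shows homogeneity and monotonicity. For $N=TK(t)T$ we have
$t_i^2K_{ii}=N_{ii}\le\sqrt{(N^2)_{ii}}=t_i\sqrt{M_{ii}}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}

\emph{Squared error variant.} Put $h_i=t_iK_{ii}(t)$. For every $t$,
\begin{equation}\label{eq:budget}
 \sum_it_ih_i=\tr(TMT)^{1/2}\ge\|BT\|_*\ge a\sum_it_i .
\end{equation}
By Lemma~\ref{lem:mean}, no update increases any $K_{ii}(t)$. Thus just after $t_i$
is raised, $h_i\le(1+\eta/2)(1-\eta)a\le(1-\eta/2)a$, and raising another
coordinate cannot increase $h_i$. Let $J$ be the set of coordinates raised so far.
Then $a-h_i\ge\eta/2$ for $i\in J$, and $t_j=1$ for $j\notin J$. By
\eqref{eq:budget},
\[
 \frac\eta2\sum_{i\in J}t_i\le\sum_{i\in J}t_i(a-h_i)
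 \le\sum_{j\notin J}(h_j-a)\le\sum_j\sqrt{M_{jj}} .
\]
This bounds every raised $t_i$. Since $\log(1+\eta/2)\ge\eta/3$, the bound on the
number of updates follows. At termination all $h_i\ge(1-\eta)a$. As
$B(K)=\diag(h)^{-1}TK$ and $\|TKx\|_2^2=x^\top Mx$, we obtain \eqref{eq:dom} with
$a$ in place of $c(B)$.

\emph{Pseudo-likelihood variant.} If $e^{-r}t\le t'\le e^rt$, then
$e^{-r}K(t)\preceq K(t')\preceq e^rK(t)$ by Lemma~\ref{lem:mean}. In logarithmic
coordinates, the update is therefore a contraction of $(\R^p,\|\cdot\|_\infty)$ with
ratio $1/2$. It has a unique fixed point. At that point $T^2=D_{K(t)}^{-1}$, so
$K(t)$ solves \eqref{eq:fix}. Conversely, a solution $K\succ0$ equals $K(t)$ for
$t_i=K_{ii}^{-1/2}$, and this $t$ is a fixed point. \qed

\subsection{Proof of Theorem~\ref{thm:dom}}

(i) Apply Proposition~\ref{prop:alg} with $a=c(B)$ to get \eqref{eq:dom}. If
$B'^\top B'\preceq B^\top B/c'^2$ and $T$ attains $c(B)$, then
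$1=\tr(B'T)\le\|B'T\|_*\le c(B)/c'$. Hence $c'\le c(B)$.

(ii) Suppose that $c(B)=1$, with minimizer $T=\diag(t)$. Then $BT$ is symmetric
positive semidefinite. If $t_i=0<t_j$, the identity $B_{ij}t_j=B_{ji}t_i$ gives
$B_{ij}=0$. So no arc enters the nonempty set $\{j:t_j>0\}$ from outside, and strong
connectivity forces $T\succ0$. Then $K=T^{-1}(BT)T^{-1}$ is positive definite and
$B(K)=B$, a contradiction. Thus $c(B)>1$. Apply (i) with $\varepsilon=0$ and small
$\eta$.

(iii) Existence and uniqueness are in Proposition~\ref{prop:alg}. Put
$A=\diag(\sigma)^{-1}B$. The two products are
\[
 (2\pi)^{-p/2}\Big(\prod_iK_{ii}^{1/2}\Big)e^{-x^\top KD_K^{-1}Kx/2}
 \quad\text{and}\quad
 (2\pi)^{-p/2}\Big(\prod_i\sigma_i^{-1}\Big)e^{-x^\top A^\top Ax/2},
\]
so their ratio is $e^\Delta$. With $T=D_K^{-1/2}$, the matrix $TKT$ has unit
diagonal and square $(AT)^\top(AT)$. Therefore
\[
 \sum_i(\sigma_i^2K_{ii})^{-1/2}=\tr(AT)\le\|AT\|_*=\tr(TKT)=p .
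\]
The arithmetic--geometric mean inequality gives $\Delta\ge0$. If $\Delta=0$, then
$\sigma_i^2K_{ii}=1$ for all $i$, and $AT$ is positive semidefinite. So $AT=TKT$,
which gives $B=B(K)$ and $q_i=f_K$. Conversely, if the $q_i$ are the conditionals
of $\mathcal N(0,K'^{-1})$, then $K'$ solves \eqref{eq:fix}. Hence $K=K'$ and
$\Delta=0$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Statement (i) follows by taking expectations in the pointwise bound of
Proposition~\ref{prop:alg}. For (ii), put $\xi=\max_{i,j}|S_{ij}-\Sigma_{ij}|$.
Bernstein's inequality for subexponential variables and a union bound give
$\xi\le C\sqrt{\log p/n}$ with probability at least $1-1/p$. Let $R^*\le R(I)\le1$
be the minimum in the statement. Since $|b^\top(S-\Sigma)b|\le\xi\|b\|_1^2$, we have
$R(\tilde B)\le R^*+2\xi L^2$. Now use (i) and
$(1-\varepsilon)^{-2}\le1+6\varepsilon\le4$ to get
$R(B(\hat K))\le R^*+8\xi L^2+10\varepsilon$. \qed

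\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The Benchmark}

Put $k=m^2$ and
\[
 H=\frac1{\sqrt2}\begin{pmatrix}0&1&1&0\\1&0&0&1\\1&0&0&-1\\0&1&-1&0\end{pmatrix}.
\]
This matrix is symmetric, has zero diagonal, and satisfies $H^2=I$. Identify $\R^p$
with $(\R^4)^{\otimes k}$. For $U\subseteq\{1,\dots,k\}$, let $H_U$ be the tensor
product with $H$ in the positions of $U$ and $I$ elsewhere. Its nonzero entries
have absolute value $2^{-|U|/2}$. They occur only where the row and column indices
differ exactly in the positions of $U$. Define
\[
 B_0=I+\frac4m\sum_{j=1}^kH_{\{j\}} .
\]
Each row has $2k$ nonzero off-diagonal entries and $\ell_1$-norm
$1+4\sqrt2\,m\le6m$.

Let $z$ be uniform on $\{-1,1\}^k$, and put $g=m^{-1}\sum_jz_j$ and $Y=1+4g$. Then
$\E Y=1$ and $\E Y^2=17$. Let $\mathcal Y$ be the range of $Y$, and put
$\pi_y=\mathbb P(Y=y)$. Since $8$ divides $m$, the set $\mathcal Y$ contains $-3$,
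$0$ and $1$. The joint eigenprojections of the $H_{\{j\}}$ are
$\bigotimes_j(I+z_jH)/2=2^{-k}\sum_Uz^UH_U$, where $z^U=\prod_{j\in U}z_j$. Summing
them gives
\begin{equation}\label{eq:proj}
 B_0=\sum_{y\in\mathcal Y}y\,\Pi_y,\qquad
 \Pi_y=\pi_y\sum_U\E[z^U\mid Y=y]\,H_U .
\end{equation}
In particular, the orthogonal projection $\Pi_y$ has constant diagonal $\pi_y$ and
rank $p\pi_y$.

\subsection{Three Lemmas}

Put $d=\lfloor m/2500\rfloor$. For a system $B$, define its profile by
$\varphi(y)=\tr(B\Pi_y)/(p\pi_y)$ for $y\in\mathcal Y$.

\begin{lemma}\label{lem:poly}
There is a polynomial $Q$ of degree at most $d$ with
$\max_{\mathcal Y}|\varphi-Q|\le2^{-d/2}\Lambda(B)$.
\end{lemma}

\begin{proof}
Let $c_U=\tr(BH_U)/p$. The matrices $H_U$ have disjoint supports, so
$\sum_U2^{|U|/2}|c_U|\le\Lambda(B)$. By \eqref{eq:proj},
$\varphi(y)=\sum_Uc_U\E[z^U\mid Y=y]$. The conditional expectation is at most one
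in absolute value. By symmetrization \citep{mp69}, it agrees on $\mathcal Y$ with a
polynomial of degree at most $|U|$. Let $Q$ collect the terms with $|U|\le d$.
\end{proof}

\begin{lemma}\label{lem:schur}
For large $m$, every coherent $B$ satisfies $\|B-B_0\|_F^2/p\ge2.6$.
\end{lemma}

\begin{proof}
The matrix $D_K^{-1}K$ is similar to $D_K^{-1/2}KD_K^{-1/2}$, so its eigenvalues are
positive. Hence $O^\top BO=\Theta+N$ for some orthogonal $O$, diagonal
$\Theta\succ0$ and strictly upper triangular $N$. The matrix $W=O^\top B_0O$ is
symmetric. Discarding the entries above the diagonal gives
\[
 \|B-B_0\|_F^2\ge\sum_i(\Theta_{ii}-W_{ii})^2+\sum_{i>j}W_{ij}^2
 \ge\tfrac12\|\Theta-W\|_F^2\ge\tfrac p2\,\E\min(Y,0)^2 .
\]
The last step holds because the squared distance from $W$ to the positive
semidefinite cone is the sum of the squares of its negative eigenvalues. Let $G$ be
standard normal, with distribution function $\Phi$. By the central limit theorem and
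Fatou's lemma, the lower limit of $\frac12\E\min(Y,0)^2$ is at least
\[
 8\,\E(G-\tfrac14)_+^2=\tfrac{17}2\{1-\Phi(\tfrac14)\}-2e^{-1/32}/\sqrt{2\pi}
 =2.637\ldots \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\mathcal Y'=\mathcal Y\setminus(-3,1)$. There are real numbers
$(\gamma_y)_{y\in\mathcal Y'}$ with $\sum_y|\gamma_y|\le0.1$ such that, for every
polynomial $\psi$ of degree at most $d$,
\[
 \E[Y(Y-17)\psi(Y)]=\sum_{y\in\mathcal Y'}\gamma_y\psi(y).
\]
\end{lemma}

\begin{proof}
Put $\mu=\max_{\mathcal Y'}|\psi|$ and $u(\theta)=\psi(1+4m\cos\theta)$. This is an
even trigonometric polynomial of degree at most $d$. Bernstein's inequality
\citep{dl93} gives $\|u'\|_\infty\le d\|u\|_\infty$.

The points of $\mathcal Y'$ correspond to angles in $[0,\pi]$ that include both
endpoints. Consecutive angles differ by at most $\pi/m$. Indeed, the deleted
interval has angular length $\arcsin(1/m)\le\pi/m$. In every other gap the cosines
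differ by $2/m^2$, and
$|\cos\theta-\cos\theta'|\ge2\sin^2(|\theta-\theta'|/2)\ge2|\theta-\theta'|^2/\pi^2$
on $[0,\pi]$. Thus $\|u\|_\infty\le\mu+\frac{\pi d}{2m}\|u\|_\infty$, so
$\|u\|_\infty\le2\mu$. It follows that
\[
 |\psi(Y)-\psi(1)|\le2d\mu\arcsin(|g|/m)\le\pi d\mu|g|/m .
\]
The variable $Y(Y-17)=16(g^2-1)-60g$ has mean zero and second moment at most
$512+3600<65^2$. Since $\E g^2=1$, the Cauchy--Schwarz inequality gives
\[
 |\E[Y(Y-17)\psi(Y)]|\le65\pi d\mu/m\le0.1\mu .
\]
By the Hahn--Banach theorem, this functional extends to all functions on
$\mathcal Y'$ with norm at most $0.1$ relative to the supremum norm. The $\gamma_y$
are the coefficients of the extension.
\end{proof}

\subsection{The Covariance Matrix and the Risk Bound}

Set $w_0=2600$ and $w_y=|\gamma_y|/y^2$ for $y\in\mathcal Y'$, and set $w_y=0$
otherwise. Since $|y|\ge1$ on $\mathcal Y'$, we have $v:=1+\sum_yw_y\le2602$. Define
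\[
 \Sigma=\frac1v\Big(I+\sum_y\frac{w_y}{\pi_y}\Pi_y\Big).
\]
This matrix has unit diagonal and satisfies $\Sigma\succeq I/v$. For any system $B$,
the Cauchy--Schwarz inequality gives
$\|B\Pi_y\|_F^2\ge\tr(B\Pi_y)^2/(p\pi_y)=p\pi_y\varphi(y)^2$. Therefore
\begin{equation}\label{eq:risk}
 vR(B)\ge\|B\|_F^2/p+\sum_yw_y\varphi(y)^2 .
\end{equation}
Equality holds for $B_0$, whose profile is $\varphi(y)=y$. So
$vR(B_0)=17+\sum_y|\gamma_y|\in[17,17.1]$, which completes the proof of (i).

For a function $f$ on $\mathcal Y$, let $\ell(f)=\E[(Y-17)f(Y)]$. We have
$\E\varphi(Y)=\tr(B)/p=1$ and $\E[Y\varphi(Y)]=\tr(BB_0)/p$. Expanding the square
gives
\begin{equation}\label{eq:expand}
 \|B\|_F^2/p=17+\|B-B_0\|_F^2/p+2\ell(\varphi).
\end{equation}
Take $Q$ from Lemma~\ref{lem:poly} and write $Q(y)=Q(0)+y\psi(y)$. Since
$\ell(1)=-16$, Lemma~\ref{lem:dual} yields
\[
 \ell(Q)=-\alpha Q(0)+\sum_{y\in\mathcal Y'}\gamma_y\frac{Q(y)}y,\qquad
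 \alpha=16+\sum_{y\in\mathcal Y'}\frac{\gamma_y}y,\qquad|\alpha|\le16.1 .
\]
Put $\epsilon_0=2^{-d/2}\Lambda(B)$. As $\E|Y-17|\le\sqrt{272}<16.5$, replacing $Q$
by $\varphi$ in this identity creates an error of at most
$(16.5+16.1+0.1)\epsilon_0\le33\epsilon_0$. Completing squares, we obtain
\begin{align*}
 2\ell(\varphi)+\sum_yw_y\varphi(y)^2
 &\ge2600\varphi(0)^2-2\alpha\varphi(0)
 +\sum_{y\in\mathcal Y'}\Big(|\gamma_y|\frac{\varphi(y)^2}{y^2}
 +2\gamma_y\frac{\varphi(y)}y\Big)-66\epsilon_0\\
 &\ge-\frac{\alpha^2}{2600}-\sum_y|\gamma_y|-66\epsilon_0
 \ \ge\ -0.2-66\epsilon_0 .
\end{align*}
Combining this with \eqref{eq:risk}, \eqref{eq:expand} and Lemma~\ref{lem:schur}
shows that every coherent $B$ satisfies
\[
 vR(B)\ge19.4-66\cdot2^{-d/2}\Lambda(B).
\]
If $R(B)\le1.1\,R(B_0)$, the left side is at most $18.81$. Hence
$\Lambda(B)\ge2^{d/2}/120$. This exceeds $e^{\tau m}$ for large $m$, because
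$(\log2)/5000>\tau$.

Finally, \eqref{eq:risk} gives $\|B\|_F^2/p\le19$ for such a $B=B(K)$. If $K$ has
$ps$ nonzero entries, then $\Lambda(B)^2\le19s$ by the Cauchy--Schwarz inequality.
So $s\ge e^{2\tau m}/19\ge e^{\tau m}$ for large $m$. \qed

\section{Remaining Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

The eigenvalues of $B$ lie in $[-L,L]$. By Jackson's theorem \citep{dl93}, some
polynomial $Q$ of degree $r\le CL/\delta$ approximates $|y|+\delta/2$ within
$\delta/4$ on this interval. Put $K=Q(B)$ and $|B|=(B^2)^{1/2}$. Then
$|B|\prec K\preceq|B|+\delta I$. In particular, $K\succ0$ and $K_{ii}\ge B_{ii}=1$.
Since $\tr\Sigma\le p$,
\[
 \sqrt{pR(B(K))}\le\|K\Sigma^{1/2}\|_F
 \le\big\||B|\Sigma^{1/2}\big\|_F+\delta\sqrt p=\sqrt{pR(B)}+\delta\sqrt p .
\]
Expand $Q(Ly)=\sum_{j\le r}a_j\mathcal T_j(y)$ in Chebyshev polynomials. Then
$|a_j|\le2(L+1)$. The recurrence $\mathcal T_{j+1}=2y\mathcal T_j-\mathcal T_{j-1}$
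shows that the rows of $\mathcal T_j(B/L)$ have $\ell_1$-norm at most $3^j$. The rows
of $K$, and hence those of $B(K)$, therefore have $\ell_1$-norm at most
$(L+1)3^{r+1}\le e^{CL/\delta}$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

(i) Apply Theorem~\ref{thm:oracle}(ii), using $\log p=m^2\log4$ and
Theorem~\ref{thm:lower}(i).

(ii) Write $\mathbf X=Z\Sigma^{1/2}$, where $Z$ has independent standard normal
entries. Then $\mathbf X\mathbf X^\top\succeq ZZ^\top/v$. For large $m$ we have
$n\le p/(32v)$. The smallest singular value of $Z$ is at least $\sqrt p-\sqrt n-u$
with probability at least $1-e^{-u^2/2}$ \citep{ds01}. Taking $u=\sqrt p/4$ gives
$\mathbf X\mathbf X^\top\succeq pI/(4v)$. Each column $\mathbf X_i$ is standard
normal in $\R^n$, so Gaussian concentration gives $\|\mathbf X_i\|_2^2\le p/(8v)$
with probability at least $1-e^{-p/(64v)}$. For large $m$, these events all hold
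with probability at least $1-1/p$.

Work on their intersection, and let
$P=\mathbf X^\top(\mathbf X\mathbf X^\top)^{-1}\mathbf X$. Then $P_{ii}\le1/2$ for
all $i$, and $\tr P=n$. As $s\downarrow0$, the coherent systems $B(I-P+sI)$ converge
to a system with $\MSE_i=0$ for all $i$. Its coefficients satisfy
\[
 \|\beta_i\|_1=\frac{\sum_{j\ne i}|P_{ij}|}{1-P_{ii}}\le2\sqrt{pP_{ii}},
 \qquad\text{so}\qquad\frac1p\sum_i\|\beta_i\|_1^2\le4n .
\]
The infima of the three objectives, divided by $p$, are thus at most $9\rho^2n$,
$4\rho^2n$ and $2\rho\sqrt n$. Their values at any $K$, divided by $p$, are at least
$\rho^2\Lambda^2$, $\rho^2(\Lambda-1)^2$ and $\rho(\Lambda-1)$, where
$\Lambda=\Lambda(B(K))$. In each case, a value at most twice the infimum forces
$\Lambda\le5\sqrt n<e^{\tau m}$, whatever $\rho$ is. Theorem~\ref{thm:lower}(ii) now
applies.

(iii) The optimality condition is $K^{-1}=S+\lambda\Gamma$, where $\Gamma$ is a
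subgradient of $\sum_{i,j}|K_{ij}|$. Multiplying by $K$ and taking the trace gives
$\lambda\sum_{i,j}|K_{ij}|\le p$. Also $1/K_{ii}\le(K^{-1})_{ii}=S_{ii}+\lambda$.
Hence $\Lambda(B(K))\le1+\max_iS_{ii}/\lambda<e^{\tau m}$, and
Theorem~\ref{thm:lower}(ii) applies again. \qed

\end{document}
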